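# How Slowly May a Dynamic Preconditioner Stabilize? The Exact Threshold for the Polyak–Ruppert CLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Huo proved that averaged SGD with step size of order $t^{-\alpha}$ keeps its sandwich central limit theorem (CLT) under a predictable preconditioner whose inverse has increments $O(t^{-\beta})$, provided $\beta>(1+\alpha)/2$. They asked whether the coupling between the preconditioner and the iterates can lower this threshold. We find the exact threshold for preconditioners built from a running average with gain of order $t^{-\beta}$. It is an explicit function of two exponents that measure the influence of the past on the inputs of the average.

For arbitrary bounded inputs the threshold is $(1+\alpha)/2$, and below it the CLT can fail even for SA-RMSProp on a quadratic. For conditionally unbiased inputs it is $(1-\alpha)/2$. For inputs that are Lipschitz in the parameter it is $0$, and even a logarithmically decaying gain suffices. At and below every positive threshold we exhibit a stochastic gradient recursion that violates the CLT.

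*MSC2020:* 62L20, 62F12, 60F05. *Keywords:* iterate averaging, adaptive preconditioning, stabilization threshold, Poisson equation.

## 1. Introduction

Confidence intervals computed in one pass over a data stream rest on a limit theorem for the averaged iterate. When the optimizer rescales its steps using the same data, the rescaling may move the center of the limit law or widen it. Either change invalidates the usual intervals.

Let $F(x)=\mathbb E f(x,\zeta)$ have minimizer $x^*\in\mathbb R^d$. Write $H=\nabla^2F(x^*)$ and $S=\operatorname{Cov}(\nabla f(x^*,\zeta))$. Preconditioned SGD is the recursion
$$x_{t+1}=x_t-\eta_tP_tg_t,\qquad g_t=\nabla f(x_t,\zeta_t),\qquad \eta_t=\eta_0t^{-\alpha},\quad \alpha\in(1/2,1).\tag{1}$$
For $P_t\equiv I$, the average $\bar x_n=n^{-1}\sum_{t\le n}x_t$ satisfies [13, 14]
$$\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}).\tag{2}$$

An and Huo [1, Theorems 3.4 and 5.4] extended (2) to predictable $P_t$ for which $M_t=(P_tH)^{-1}$ is bounded and $\|M_t-M_{t-1}\|\le Ct^{-\beta}$ with $\beta>(1+\alpha)/2$. Their tightness example prescribes the errors and the preconditioner as two deterministic sequences, so it does not show that any algorithm fails. They leave the coupled problem open [1, Remark 3.2]. We address it in the following form.

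> *When the preconditioner and the iterates are generated together, what is the slowest stabilization that guarantees (2)?*

We study the stochastic approximation (SA) preconditioners
$$Q_t=(1-\rho_t)Q_{t-1}+\rho_tW_t,\qquad P_t=\varphi(Q_{t-1}),\tag{3}$$
with adapted inputs $W_t$ and gain $\rho_t\asymp t^{-\beta}$. This form covers the SA-AdaGrad, SA-RMSProp and SA-ONS rules of [1]. It also represents every uniformly elliptic predictable sequence with stabilization rate $\beta$ (Remark 2.1).

**Contribution I: a decomposition around a reference preconditioner.** We compare $P_t$ with a preconditioner driven by independent inputs $W_t^*$, and we sum by parts against the mean of that preconditioner. The mean has increments $O(1/t)$ however slowly the gain decays. The fluctuations around it can be large, but we show that their correlation with the iterates is negligible.

**Contribution II: the exact threshold.** Suppose that $W_t-W_t^*$ has size $t^{-\nu}$ and that its conditional mean has size $t^{-\gamma}$, where $\gamma\ge\nu\ge0$. We prove (2) for $\beta>\beta^*$, where
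$$\beta^*=\beta^*(\gamma,\nu)=\begin{cases}\dfrac{1+\alpha}2-\gamma,&\gamma\le\dfrac{1-\alpha}2,\\[2mm] \Big(\dfrac{1-\alpha}2-\nu\Big)_+,&\gamma>\dfrac{1-\alpha}2.\end{cases}\tag{4}$$
The threshold of [1] is the value at $(0,0)$. Every other value is strictly smaller. The preconditioner need not converge.

**Contribution III: recursions that attain the threshold.** For every $(\gamma,\nu)$ and every $0<\beta\le\beta^*$, we give an instance of (1) and (3) for which (2) is false. Except at one endpoint, we compute the leading bias exactly.

**Contribution IV: consequences for the three SA constructions.** With inputs that are Lipschitz in mean square, all three methods satisfy (2) for every $\beta\in(0,1)$, and also for gains as slow as $1/\log t$. With conditionally unbiased Hessian estimates and no continuity assumption on them, SA-ONS has threshold $(1-\alpha)/2$. At $\alpha=2/3$, the requirement $\beta>5/6$ thus becomes $\beta>0$ and $\beta>1/6$, respectively.

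**Roadmap of the core results.** Proposition 3.3 is the decomposition. Theorem 3.4 gives sufficiency, and Theorem 3.5 with Corollary 3.6 gives necessity. The limit laws are Theorems 5.1 and 5.2.

### 1.1. Related Work

*Stabilization conditions.* The closest work is [1], whose decomposition and three constructions we use. Its extension to momentum [2] keeps the condition $\beta>(1+\alpha)/2$.

*Stochastic Newton methods.* Boyer and Godichon-Baggioni [5, Theorem 4.3] and Godichon-Baggioni and Werge [8] obtain efficiency when the preconditioner converges at a polynomial rate faster than $t^{-(1-\alpha)/2}$. A running average of nondegenerate inputs fluctuates at order $t^{-\beta/2}$, so this criterion needs $\beta>1-\alpha$. Leluc and Portier [11] treat the last iterate under a convergent preconditioner.

*Two time scales.* Mokkadem and Pelletier [12] prove CLTs for averaged two-time-scale recursions with locally smooth mean fields and both exponents above $1/2$. Han, Li and Zhang [10] and Sarkar and Aggarwal [15] show that low regularity of the mean field degrades mean-square rates, and the latter find a sharp transition in a Hölder exponent. Our counterexamples exploit a related effect, but their gradient field is linear and the roughness acts through the preconditioner.

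*Fixed gains and Poisson equations.* Limit theorems at a fixed gain are given in [6] for averaged Adam and in [3] for temporal-difference learning. Freezing the parameter in an auxiliary process and solving a Poisson equation is a classical method [4, 7]. Lemma 3.2 is a version in which the memory of the auxiliary process may grow as fast as that of the iterates.

**Table 1.** Thresholds for $\beta$. The last column is both sufficient and necessary over the class.

| Inputs | Sufficient by [1] | This paper |
|---|---|---|
| Bounded, otherwise arbitrary | $(1+\alpha)/2$ | $(1+\alpha)/2$ |
| $s$-Hölder in $x$, $s\le1/\alpha-1$ | $(1+\alpha)/2$ | $(1+\alpha-\alpha s)/2$ |
| Constant or Lipschitz conditional mean | $(1+\alpha)/2$ | $(1-\alpha)/2$ |
| $s$-Hölder in $x$, $s>1/\alpha-1$ | $(1+\alpha)/2$ | $0$ |

Section 2 states the assumptions, and Section 3 determines the threshold. Section 4 treats the three constructions, Section 5 derives limit laws, and Section 6 discusses limitations. All proofs are in the supplement.

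## 2. Setup and Assumptions

The observations $\zeta_t$ are i.i.d., and $x_1$ and $Q_0$ are deterministic. Let $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. Constants in $\lesssim$ and $O(\cdot)$ are deterministic and do not depend on time indices. The notation $X_n=O_{L^r}(a_n)$ means $\|X_n\|_r\lesssim a_n$. Sums without limits run over $1\le t\le n$.

Put $\Delta_t=x_t-x^*$, $\xi_t=g_t-\nabla F(x_t)$ and $u_t=\nabla F(x_t)-H\Delta_t$, so that $g_t=H\Delta_t+u_t+\xi_t$.

### 2.1. Assumptions

**Assumption 1 (Noise).** $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^2\le C$.

**Assumption 2 (Expansion).** $H\succ0$ and $\|u_t\|\le C\min(\|\Delta_t\|,\|\Delta_t\|^2)$.

**Assumption 3 (Iterate bound).** $\|\Delta_t\|_2\lesssim t^{-\alpha/2}$.

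**Assumption 4 (Regularity for limit laws).** The map $\Sigma(x)=\operatorname{Cov}(\nabla f(x,\zeta))$ is continuous at $x^*$, and $\sup_t\|\xi_t\|_{2+\delta}<\infty$ for some $\delta>0$.

These conditions come from [1]. The linear bound in Assumption 2 follows from the smoothness used there to verify the iterate bound.

### 2.2. Preconditioner Recursion

Fix $\epsilon>0$ and let $\mathcal Q$ be the set of symmetric matrices $A\succeq\epsilon I$. In (3), $Q_0$ and $W_t$ lie in $\mathcal Q$, and $W_t$ is $\mathcal F_t$-measurable.

**Assumption 5 (Spectral map).** The map $\varphi$ is bounded on $\mathcal Q$ and takes symmetric positive definite values. Both $\varphi$ and $\psi(A)=\varphi(A)^{-1}$ are $C^2$, with bounded first and second derivatives on $\mathcal Q$.

The maps $A^{-1}$ and $A^{-1/2}$ qualify (Section A.1). Assumptions 1–3 and 5 are in force throughout, except where we verify them.

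**Definition 2.1 (Gains).** A deterministic gain $\rho_t\in(0,1]$ is *regular* if it is nonincreasing and $t^\kappa\rho_t$ is nondecreasing for some $\kappa\in[0,1)$. It has *short memory* if $\kappa=\alpha$ is admissible. The *polynomial gain* is $\rho_t=\min(1,ct^{-\beta})$ with $c>0$ and $\beta\in(0,1)$. It is regular, and it has short memory when $\beta\le\alpha$.

**Definition 2.2 (Input rates).** Let $\gamma\ge\nu\ge0$ and $q\ge2$. The inputs have *rates $(\gamma,\nu)$ in $L^q$* if there are measurable $\mathcal Q$-valued functions $\omega_t$ such that $W_t^*=\omega_t(\zeta_t)$ and $b_t=\mathbb E_{t-1}(W_t-W_t^*)$ satisfy
$$\sup_t\|W_t^*\|_q<\infty,\qquad \|\omega_{t+1}(\zeta)-\omega_t(\zeta)\|_1\lesssim t^{-1},$$
$$\|b_t\|_q\lesssim t^{-\gamma},\qquad \|W_t-W_t^*\|_q\lesssim t^{-\nu}.$$

When $W_t=W(x_t,\zeta_t)$, the natural choice is $\omega_t=W(x^*,\cdot)$. The definition also allows references that never converge, such as $\omega_t=(2+\sin\log t)\,\omega$.

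We work in one of two moment tiers. Each fixes the exponent $p$ in the conclusions.

- **Tier 1** ($p=1$). The inputs have rates $(\gamma,\nu)$ in $L^2$ with $\nu=\gamma$.
- **Tier 2** ($p=2$). The inputs have rates $(\gamma,\nu)$ in $L^8$. In addition, $\|\Delta_t\|_4\lesssim t^{-\alpha/2}$ and $\sup_t\|\xi_t\|_4<\infty$.

The following standard estimate supplies the iterate bounds. The case $\ell=1$ is [1, Proposition 2.1].

**Proposition 2.1 (Iterate moments).** *Let $F$ be strongly convex with Lipschitz gradient on a convex set containing $x^*$ and the iterates. Suppose that Assumption 1 holds, that $p_-I\preceq P_t\preceq p_+I$ for constants $p_\pm>0$, and that $\mathbb E_{t-1}\|\xi_t\|^{2\ell}\le C$ for an integer $\ell\ge1$. Then $\|\Delta_t\|_{2\ell}\lesssim t^{-\alpha/2}$.*

**Remark 2.1 (Gain and stabilization rate).** If the inputs are bounded, then $M_t=H^{-1}\psi(Q_{t-1})$ is bounded and has increments $O(\rho_t)$. A polynomial gain therefore gives stabilization rate $\beta$ in the sense of [1].

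Conversely, let $P_t$ be any predictable sequence with $p_-I\preceq P_t\preceq p_+I$ and stabilization rate $\beta$. Set
$$Q_t=P_{t+1}^{-1},\qquad \varphi(A)=A^{-1},\qquad W_t=Q_{t-1}+(Q_t-Q_{t-1})/\rho_t.$$
For $c$ large, $W_t$ is bounded and $W_t\succeq(2p_+)^{-1}I$. So $P_t$ has the form (3) with rates $(0,0)$.

## 3. Decomposition Around a Reference Preconditioner

Averaging $g_t=H\Delta_t+u_t+\xi_t$ gives
$$\bar x_n-x^*=\underbrace{-\frac{H^{-1}}n\sum\xi_t}_{\Xi_n}\ \underbrace{-\,\frac{H^{-1}}n\sum u_t}_{T_n}+\underbrace{\frac{H^{-1}}n\sum g_t}_{R_n}.\tag{5}$$
This is the decomposition of [1, Lemma 3.1], with the dynamic remainder $R_n$ written as in [2, Proposition 1]. Since $\sqrt n\|T_n\|_1\lesssim n^{1/2-\alpha}$, the problem is to control $\sum g_t$.

Let $Q_t^*$ solve (3) with inputs $W_t^*$ and $Q_0^*=Q_0$. Define
$$P_t^*=\varphi(Q^*_{t-1}),\qquad \bar P_t=\mathbb EP_t^*,\qquad K_t=\bar P_t^{-1},\qquad \bar Q_t=\mathbb EQ_t^*,$$
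$$Y_t=Q_{t-1}-\bar Q_{t-1},\qquad Y_t^*=Q^*_{t-1}-\bar Q_{t-1}.$$
Put $\pi_{j,t}=\prod_{i=j+1}^t(1-\rho_i)$ and $w_{j,t}=\rho_j\pi_{j,t}$. Then $Y_t-Y_t^*=V_t'+V_t''$, where
$$V_t'=\sum_{j<t}w_{j,t-1}b_j,\qquad V_t''=\sum_{j<t}w_{j,t-1}(W_j-W_j^*-b_j).$$

**Lemma 3.1 (Reference accumulator).** *Suppose the gain is regular and the inputs have rates $(\gamma,\nu)$ in $L^q$. Then*
$$\|Y_t^*\|_q\lesssim\rho_t^{1/2},\qquad\|V_t'\|_q\lesssim t^{-\gamma},\qquad\|V_t''\|_q\lesssim\rho_t^{1/2}t^{-\nu}.$$
*Moreover, $K_t$ is bounded and $\|\bar Q_t-\bar Q_{t-1}\|+\|K_{t+1}-K_t\|\lesssim t^{-1}$.*

Cauchy–Schwarz bounds the sum of the terms $(P_t^*-\bar P_t)H\Delta_t$ by $\sum(\rho_t\eta_t)^{1/2}$, which is $o(\sqrt n)$ only if $\beta>1-\alpha$. The next lemma improves this bound to $\sum\eta_t$.

**Lemma 3.2 (Decorrelation).** *Work in either tier with a short-memory gain. Let $Z_t$ be $\mathcal F_{t-1}$-measurable matrices with $\mathbb EZ_t=0$ and*
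$$\|(\mathbb E_j-\mathbb E_{j-1})Z_t\|\le w_{j,t-1}\Lambda_j\qquad(1\le j<t),$$
*where the scalars $\Lambda_j$ satisfy $\sup_j\|\Lambda_j\|_{2p}<\infty$ and $\|\Lambda_j\Delta_j\|_2\lesssim j^{-\alpha/2}$. Then $\|\sum Z_t\Delta_t\|_p\lesssim n^{1-\alpha}$.*

**Proposition 3.3 (Two forms of the remainder).** *Work in either tier. For a short-memory gain,*
$$\sum g_t=-\sum K_t(P_t-\bar P_t)\xi_t-\sum K_t(P_t-P_t^*)H\Delta_t+O_{L^p}(n^{\alpha/2}+n^{1-\alpha}).\tag{6}$$
*For a polynomial gain with $\beta>\alpha$,*
$$\sum g_t=\sum\eta_t^{-1}(P_{t+1}^{-1}-P_t^{-1})\Delta_t+O_{L^p}(n^{\alpha/2}+n^{1-\alpha}).\tag{7}$$

Formula (7) comes from the summation by parts in [1]. Formula (6) involves no increment of the random preconditioner.

### 3.1. The Exact Stabilization Threshold

Define
$$\theta_1=\frac{1-\alpha}2-\gamma-(\beta-\alpha)_+,\qquad\theta_2=\frac{1-\alpha}2-\nu-\beta.$$
For $\beta\in(0,1)$, both exponents are negative exactly when $\beta>\beta^*(\gamma,\nu)$.

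**Theorem 3.4 (Sufficiency).** *In either tier, with a polynomial gain,*
$$\sqrt n\,\|R_n\|_p\lesssim n^{(\alpha-1)/2}+n^{1/2-\alpha}+n^{-\beta/2}+n^{\theta_1}+n^{\theta_2}.\tag{8}$$
*In particular, $\sqrt nR_n\to0$ in $L^p$ if $\beta>\beta^*(\gamma,\nu)$.*

The term $n^{\theta_1}$ arises because the iterate shifts the mean of the accumulator. The term $n^{\theta_2}$ arises because the iterate changes the variance of the accumulator, and the curvature of $\varphi$ turns this into a shift in the mean of $P_t$.

#### Saturating recursions

Let $d=1$, $F(x)=x^2/2$, $x_1=0$, $\eta_0\le1/2$, $Q_0=1$ and $\mathcal Q=[1/2,\infty)$. Use any polynomial gain. Let $\zeta=(\tau,\tau')$ be a pair of independent uniform signs. For $s\in[0,1)$ put
$$h(x)=\operatorname{sgn}(x)\min(|x|,1)^s,\qquad h(0)=0,\qquad\sigma(x)=\big(\tfrac14+\tfrac18h(x)\big)^{1/2}.$$

| Model | $\nabla f(x,\zeta)$ | $W_t$ | $\varphi(A)$ |
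|---|---|---|---|
| A ($s>0$) | $x+\sigma(x)\tau$ | $g_t^2+\frac34$ | $A^{-1/2}$ |
| A$_0$ ($s=0$) | $x+\frac12\tau$ | $1+\frac18h(x_t)$ | $A^{-1/2}$ |
| B ($s\ge0$) | $x+\frac12\tau+\frac12\tau'\int_0^x\sigma(y)\,dy$ | $1+\frac12\sigma(x_t)\tau_t'$ | $A^{-1}$ |

Model A is SA-RMSProp. Model B is SA-ONS with an unbiased Hessian estimate. For $s>0$, that estimate is the exact Hessian of a strongly convex sample loss.

**Theorem 3.5 (Failure of the CLT).** *All three models satisfy Assumptions 1–5 and the conditions of Tier 2, with bounded inputs, $H=1$ and $S=1/4$. In every $L^q$, Models A and A$_0$ have rates $\gamma=\nu=\alpha s/2$, while Model B has $\nu=\alpha s/2$ and arbitrary $\gamma\ge\nu$.*

*(i) Let $\theta=\theta_1$ in Model A and $\theta=\theta_2$ in Model B, and suppose $\theta\ge0$. Then $n^{1/2-\theta}R_n\to m$ in $L^1$, where*
$$m=\frac{\chi\,\mu}{16(\theta+1/2)}\ \text{ in Model A},\qquad m=-\frac{c\,\mu}{64(\theta+1/2)}\ \text{ in Model B}.$$
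*Here $\mu=\mathbb E|\mathcal N(0,\eta_0/8)|^{1+s}$, and $\chi$ equals $1$, $c/(c+\eta_0)$ or $c/\eta_0$ according as $\beta<\alpha$, $\beta=\alpha$ or $\beta>\alpha$. If $\theta=0$, then $\sqrt n\,\bar x_n\xrightarrow{d}\mathcal N(m,1/4)$. If $\theta>0$, then $\sqrt n\,|\bar x_n|\to\infty$ in probability.*

*(ii) In Model A$_0$ with $\beta=(1+\alpha)/2$, the sequence $\sqrt n\,\bar x_n$ is bounded in $L^2$ and $\liminf_n\mathbb E\sqrt n\,\bar x_n>0$. Hence it has no centered limit law.*

**Corollary 3.6 (Necessity).** *For all $\gamma\ge\nu\ge0$ and $0<\beta\le\beta^*(\gamma,\nu)$, there is an instance of (1) and (3) for which (2) fails. The instance has bounded inputs with rates $(\gamma,\nu)$ and satisfies Assumptions 1–5 and Tier 2.*

**Remark 3.1.** In Model A with $s=1/\alpha-1$ and $\beta\le\alpha$, we have $\|P_t-H^{-1}\|_r\lesssim t^{-(1-\alpha)/2}$ for all finite $r$, and (2) fails. Convergence to the inverse Hessian at the borderline exponent of [5, 8] therefore does not ensure efficiency, even when it holds in every $L^r$.

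## 4. Thresholds for the SA Preconditioner Constructions

The constructions of [1] are the following instances of (3).

- **SA-AdaGrad:** $W_t=g_tg_t^\top+\epsilon I$ and $\varphi(A)=A^{-1/2}$.
- **SA-RMSProp:** the diagonal part of the same input, with the same map.
- **SA-ONS:** $W_t=\hat H_t$, a Hessian estimate, and $\varphi(A)=A^{-1}$.

**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold and the gain is polynomial. Let $F$ be strongly convex with Lipschitz gradient on a convex set $\mathcal K$ containing $x^*$ and the iterates, and let $\nabla f$ be uniformly bounded on $\mathcal K$. For SA-ONS, let the Hessian estimator take values in a bounded subset of $\mathcal Q$.*

*(i) For SA-AdaGrad and SA-RMSProp, suppose that for some $s\in(0,1]$*
$$\|\nabla f(x,\zeta)-\nabla f(x^*,\zeta)\|_2\le C\|x-x^*\|^s\qquad(x\in\mathcal K).$$
*For SA-ONS, suppose $\hat H_t=\hat H(x_t,\zeta_t)$, where $\hat H$ obeys the same bound. Then Tier 1 holds with $\gamma=\alpha s/2$, and $\sqrt nR_n\to0$ in $L^1$ for $\beta>(1+\alpha-\alpha s)/2$. If $s>1/\alpha-1$, in particular if $s=1$, this convergence holds for every $\beta\in(0,1)$.*

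*(ii) For SA-AdaGrad and SA-RMSProp, suppose instead that $\|\Sigma(x)-S\|\le C\|x-x^*\|$ on $\mathcal K$. For SA-ONS, suppose instead that $\mathbb E_{t-1}\hat H_t=H$. Then Tier 2 holds with rates $(\alpha/2,0)$, and $\sqrt nR_n\to0$ in $L^2$ for $\beta>(1-\alpha)/2$.*

Theorem 3.4 itself does not require bounded inputs. Under Assumption 3, the conclusion of (i) holds for any input $W(x,\zeta)$ that is square integrable at $x^*$ and $s$-Hölder there in $L^2$.

## 5. Asymptotic Analysis

**Theorem 5.1 (Asymptotic normality).** *Suppose Assumptions 1–5 hold and the gain is polynomial with $\beta>\beta^*(\gamma,\nu)$. Then (2) holds in either tier.*

When the threshold is zero, the gain need not decay polynomially.

**Theorem 5.2 (Slow and constant gains).** *Suppose Assumptions 1–5 and Tier 1 hold with $\gamma>(1-\alpha)/2$, and the gain has short memory.*

*(i) If $\rho_t\to0$, then $\sqrt nR_n\to0$ in $L^1$ and (2) holds.*

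*(ii) If $\rho_t\equiv\rho$ and $\omega_t\equiv\omega$, then*
$$\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N\big(0,H^{-1}(S+\Gamma)H^{-1}\big),\qquad\Gamma=\mathbb E\big[(KP^\circ-I)S(KP^\circ-I)^\top\big],$$
*where $P^\circ=\varphi\big(\sum_{j\ge1}\rho(1-\rho)^{j-1}\omega(\zeta_j)\big)$ and $K=(\mathbb EP^\circ)^{-1}$. If $S\succ0$, then $\Gamma=0$ only when $P^\circ$ is almost surely constant.*

Part (i) covers $\rho_t=1/\log(t+8)$. Part (ii) is close in spirit to the fixed-gain results of [3, 6]. We include it to show that the condition $\rho_t\to0$ cannot be dropped.

**Remark 5.1 (Wasserstein bound).** By (5), the $1$-Wasserstein distance between the laws of $\sqrt n(\bar x_n-x^*)$ and $\sqrt n\,\Xi_n$ is at most $\sqrt n(\|T_n\|_1+\|R_n\|_1)$. For Lipschitz inputs and $\alpha=2/3$, (8) makes this $O(n^{-1/6})$ for every $\beta\in[1/3,1)$. The same order is obtained in [1] for $\beta=1$.

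## 6. Discussion

The exponent $(1+\alpha)/2$ cannot be improved from knowledge of the increments alone, even for RMSProp. Any polynomial rate $\gamma>0$ lowers it, and Lipschitz inputs remove it. The threshold is discontinuous: as $\gamma$ passes $(1-\alpha)/2$, it drops from $\alpha$ to at most $(1-\alpha)/2$.

**Limitations and open problems.**

1. *Individual problems.* The threshold (4) is exact over each class. A particular problem may satisfy the CLT below it, for example by symmetry.
2. *Moments.* Using $\gamma>\nu$ requires Tier 2, whose moment orders we have not optimized. Above $(1+\alpha)/2$, the pathwise hypotheses of [1, Theorem 3.4] give $L^2$ convergence without fourth moments or an upper bound on $P_t$.
3. *Other algorithms.* We do not treat momentum, dependent data, or preconditioners that use the current observation.

---

# Supplement

## A. Deferred Proofs

### A.1. Elementary Estimates

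**(E1) Martingale moments.** For martingale differences $d_j$ in a fixed finite-dimensional space and $r\ge2$, the Burkholder and Minkowski inequalities give $\|\sum_jd_j\|_r^2\le C_r\sum_j\|d_j\|_r^2$ [9, Theorem 2.10].

**(E2) Summation by parts.** Let $B_t$ be deterministic with $\|B_t\|\lesssim t^\alpha$ and $\|B_{t+1}-B_t\|\lesssim t^{\alpha-1}$. If $\|X_t\|_2\lesssim t^{-\alpha/2}$, then
$$\sum B_t(X_t-X_{t+1})=B_1X_1-B_{n+1}X_{n+1}+\sum(B_{t+1}-B_t)X_{t+1}=O_{L^2}(n^{\alpha/2}).$$

**(E3) Power sums.** For every real $a$, $\sum t^{-a}\lesssim n^{1-a}+n^{1-\alpha}$.

**(E4) Weights.** For a regular gain and $a\ge0$,
$$\sum_{j\le t}w_{j,t}j^{-a}\lesssim t^{-a},\qquad\sum_{j\le t}w_{j,t}^2j^{-2a}\lesssim\rho_tt^{-2a},\qquad\sum_{k\ge t}\pi_{t,k}\lesssim\rho_t^{-1}.$$
Indeed, regularity gives $\rho_t\ge\rho_1t^{-\kappa}$, $0\le\rho_t-\rho_{t+1}\le\rho_t/t$, and $\rho_j\le2\rho_t$ for $t/2\le j\le t$. For $j\le t/2$ it gives $\pi_{j,t}\le\exp(-\rho_1t^{1-\kappa}/2)$, so these indices contribute less than any power of $t$ to the first two sums. For $j>t/2$, use $j^{-a}\le2^at^{-a}$, $w_{j,t}\le2\rho_t$ and $\sum_jw_{j,t}\le1$. In the third sum, $\pi_{t,k}\le(1-\rho_t/2)^{k-t}$ for $k\le2t$, and $\pi_{t,k}\le\exp(-\rho_1k^{1-\kappa}/2)$ for $k>2t$.

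**(E5) Martingale CLT** [9, Corollary 3.1, with the Cramér–Wold device]. Let $d_t$ be martingale differences bounded in $L^{2+\delta}$. If $n^{-1}\sum\mathbb E_{t-1}d_td_t^\top$ converges in probability to a deterministic matrix $\Omega$, then $n^{-1/2}\sum d_t\xrightarrow{d}\mathcal N(0,\Omega)$.

Under Assumptions 1, 3 and 4, $\mathbb E_{t-1}\xi_t\xi_t^\top=\Sigma(x_t)$ is bounded and tends to $S$ in probability, hence in $L^1$. Therefore
$$\sqrt n\,\Xi_n\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}).\tag{9}$$

**Spectral maps.** On $\mathcal Q$, the $k$th derivative of $A\mapsto(A+\lambda I)^{-1}$ has norm at most $k!(\epsilon+\lambda)^{-k-1}$. This gives Assumption 5 for $A^{-1}$. For $A^{-1/2}$, differentiate under the integrals
$$A^{-1/2}=\frac1\pi\int_0^\infty(A+\lambda I)^{-1}\frac{d\lambda}{\sqrt\lambda},\qquad A^{1/2}=\frac1\pi\int_0^\infty\big(I-\lambda(A+\lambda I)^{-1}\big)\frac{d\lambda}{\sqrt\lambda}.$$

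### A.2. Proof of Proposition 2.1

Let $J_t=F(x_t)-F(x^*)$, which is comparable to both $\|\Delta_t\|^2$ and $\|\nabla F(x_t)\|^2$. Smoothness gives $0\le J_{t+1}\le J_t+e_t$, where
$$e_t=-\eta_t\nabla F(x_t)^\top P_tg_t+C\eta_t^2\|g_t\|^2.$$
For $k\le2\ell$ we have $\mathbb E_{t-1}\|g_t\|^k\lesssim1+J_t^{k/2}$. Hence, for some $c_0>0$ and all $2\le k\le\ell$,
$$\mathbb E_{t-1}e_t\le-c_0\eta_tJ_t+C\eta_t^2(1+J_t),\qquad\mathbb E_{t-1}|e_t|^k\lesssim\eta_t^kJ_t^{k/2}+\eta_t^kJ_t^k+\eta_t^{2k}.$$
By the binomial theorem, $\mathbb E_{t-1}J_{t+1}^\ell$ is at most $(1-c_0\eta_t+C\eta_t^2)J_t^\ell$ plus finitely many terms $C\eta_t^{1+a}J_t^{\ell-a}$ with $0<a\le\ell$. In particular, every $\mathbb EJ_t^\ell$ is finite. Young's inequality gives, for large $t$,
$$\mathbb EJ_{t+1}^\ell\le(1-c_0\eta_t/2)\,\mathbb EJ_t^\ell+C\eta_t^{\ell+1}.$$
Since $\eta_t^\ell-\eta_{t+1}^\ell=o(\eta_t^{\ell+1})$, induction yields $\mathbb EJ_t^\ell\lesssim\eta_t^\ell$. ∎

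### A.3. Proof of Lemma 3.1

Both $Y_t^*=\sum_{j<t}w_{j,t-1}(W_j^*-\mathbb EW_j^*)$ and $V_t''$ are sums of martingale differences, so (E1) and (E4) bound them. The triangle inequality and (E4) bound $V_t'$.

Matrix inversion is operator convex, so $0\prec K_t\preceq\mathbb E\psi(Q_{t-1}^*)$. The right side is bounded because $\psi$ is Lipschitz.

For the increments we shift the data by one step. Let $\tilde Q_0=Q_0$ and
$$\tilde Q_t=(1-\rho_t)\tilde Q_{t-1}+\rho_t\omega_t(\zeta_{t+1}).$$
Then $\tilde Q_t$ has the law of $Q_t^*$. The difference $e_t=Q^*_{t+1}-\tilde Q_t$ satisfies
$$e_t=(1-\rho_t)e_{t-1}+\rho_t(\omega_{t+1}-\omega_t)(\zeta_{t+1})+(\rho_{t+1}-\rho_t)(W_{t+1}^*-Q_t^*).$$
The last two terms are $O_{L^1}(\rho_t/t)$. By (E4),
$$\|e_t\|_1\lesssim\pi_{0,t}+\sum_{j\le t}w_{j,t}j^{-1}\lesssim t^{-1}.$$
Thus $\mathbb E\phi(Q_{t+1}^*)-\mathbb E\phi(Q_t^*)=O(1/t)$ for every Lipschitz map $\phi$. Apply this to the identity and to $\varphi$, and use $K_{t+1}-K_t=K_{t+1}(\bar P_t-\bar P_{t+1})K_t$. ∎

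### A.4. Proof of Lemma 3.2

Fix $n$ and define
$$U_t=\sum_{k=t}^n\mathbb E_{t-1}Z_k,\qquad\hat U_t=\mathbb E_{t-1}U_{t+1},\qquad D_t=U_{t+1}-\hat U_t.$$
Then $U_1=U_{n+1}=0$ and $Z_t=U_t-U_{t+1}+D_t$. For $j\le t$, the hypothesis and (E4) give, uniformly in $n$,
$$\|(\mathbb E_j-\mathbb E_{j-1})U_{t+1}\|\le\Lambda_jw_{j,t}\sum_{k\ge t}\pi_{t,k}\lesssim\Lambda_jw_{j,t}/\rho_t.$$
The case $j=t$ shows that $\|D_t\|\lesssim\Lambda_t$. The terms with $j<t$ sum to $\hat U_t$, so (E1), (E4) and short memory give
$$\|\hat U_t\|_{2p}\lesssim\rho_t^{-1/2}\lesssim t^{\alpha/2}.$$

Summation by parts gives $\sum(U_t-U_{t+1})\Delta_t=\sum U_{t+1}(\Delta_{t+1}-\Delta_t)$. Substituting (1), we obtain
$$\sum Z_t\Delta_t=\sum D_t\Delta_t-\sum\eta_t\hat U_tP_t\xi_t-\sum\eta_tD_tP_tg_t-\sum\eta_t\hat U_tP_t\nabla F(x_t).$$
The matrices $P_t$ are bounded. The first two sums have martingale difference summands. These are $O_{L^2}(t^{-\alpha/2})$, by the hypothesis on $\Lambda_t\Delta_t$ and by Assumption 1, respectively. Both sums are therefore $O_{L^2}(n^{(1-\alpha)/2})$.

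For the last two sums, use $\|g_t\|_{2p}\lesssim1$ and $\|\nabla F(x_t)\|_{2p}\lesssim t^{-\alpha/2}$. By Cauchy–Schwarz each summand is $O_{L^p}(t^{-\alpha})$, so these sums are $O_{L^p}(n^{1-\alpha})$. ∎

### A.5. Proof of Proposition 3.3

*Short memory.* Since $K_t\bar P_t=I$,
$$g_t=\eta_t^{-1}K_t(\Delta_t-\Delta_{t+1})-K_t(P_t-\bar P_t)(\xi_t+u_t+H\Delta_t).$$
By Lemma 3.1 and (E2), the first term sums to $O_{L^2}(n^{\alpha/2})$. The term with $u_t$ sums to $O_{L^p}(n^{1-\alpha})$. To obtain (6), it remains to bound $\sum Z_t\Delta_t$ for $Z_t=K_t(P_t^*-\bar P_t)H$.

Replacing $W_j^*$ by an independent copy $\tilde W_j^*$ changes $Q_{t-1}^*$ by $w_{j,t-1}(\tilde W_j^*-W_j^*)$. The reference inputs are independent and $\varphi$ is Lipschitz, so
$$\|(\mathbb E_j-\mathbb E_{j-1})Z_t\|\le w_{j,t-1}\Lambda_j,\qquad\Lambda_j=C(1+\|W_j^*\|).$$
This $\Lambda_j$ is bounded in $L^{2p}$ and independent of $\Delta_j$. Lemma 3.2 applies and gives (6).

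*The case $\beta>\alpha$.* Write $g_t=\eta_t^{-1}P_t^{-1}(\Delta_t-\Delta_{t+1})$ and sum by parts. Since $P_t^{-1}=\psi(Q_{t-1})$ is bounded in $L^{2p}$, the boundary terms and the increments of $\eta_t^{-1}$ contribute $O_{L^p}(n^{\alpha/2})$. What remains is
$$\sum\eta_t^{-1}(P_{t+1}^{-1}-P_t^{-1})\Delta_{t+1}.$$
We have $\|P_{t+1}^{-1}-P_t^{-1}\|_{2p}\lesssim\rho_t$ and $\|\Delta_{t+1}-\Delta_t\|_{2p}\lesssim\eta_t$. Replacing $\Delta_{t+1}$ by $\Delta_t$ therefore costs $O(\sum\rho_t)=O(n^{1-\alpha})$ in $L^p$. ∎

### A.6. Proof of Theorem 3.4

We bound $\|\sum g_t\|_p$ and then divide by $\sqrt n$.

**The case $\beta\le\alpha$.** Lemma 3.1 gives $\|P_t-\bar P_t\|_2\lesssim t^{-\beta/2}+t^{-\gamma}$. By Assumption 1 and (E3), the martingale in (6) is
$$O_{L^2}\big(n^{(1-\beta)/2}+n^{1/2-\gamma}+n^{(1-\alpha)/2}\big).$$
This is within the claimed bound because $-\gamma\le\theta_1$. We turn to $\sum K_t(P_t-P_t^*)H\Delta_t$.

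In Tier 1, $\|P_t-P_t^*\|_2\lesssim t^{-\gamma}$. Each summand is then $O_{L^1}(t^{-\gamma-\alpha/2})=O_{L^1}(t^{\theta_1-1/2})$, and (E3) gives (8).

In Tier 2, let $\mathcal J_t$ be the average of the derivative $D\varphi$ over the segment from $Q_{t-1}^*$ to $Q_{t-1}$. Let $\bar{\mathcal J}_t=D\varphi(\bar Q_{t-1})$, which is deterministic. Then
$$P_t-P_t^*=\bar{\mathcal J}_t[V_t'']+\mathcal J_t[V_t']+(\mathcal J_t-\bar{\mathcal J}_t)[V_t''].$$
For the first term, apply Lemma 3.2 with $Z_t=K_t\bar{\mathcal J}_t[V_t'']H$ and $\Lambda_j=C\|W_j-W_j^*-b_j\|$. Its hypotheses hold because $\|\Lambda_j\Delta_j\|_2\le\|\Lambda_j\|_4\|\Delta_j\|_4$. The contribution is $O_{L^2}(n^{1-\alpha})$.

For the other two terms, $\mathcal J_t$ is bounded and $\|\mathcal J_t-\bar{\mathcal J}_t\|\lesssim\|Y_t\|+\|Y_t^*\|$. By Lemma 3.1 with $q=8$, their $L^4$ norm is at most a constant times
$$t^{-\gamma}+(\rho_t^{1/2}+t^{-\gamma})\rho_t^{1/2}t^{-\nu}\lesssim t^{-\gamma}+t^{-\beta-\nu}.$$
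After multiplication by $\Delta_t$ they are $O_{L^2}(t^{\theta_1-1/2}+t^{\theta_2-1/2})$. Again (E3) gives (8).

**The case $\beta>\alpha$.** Put $N_t=W_t^*-\mathbb EW_t^*$ in Tier 1 and $N_t=W_t-\mathbb E_{t-1}W_t$ in Tier 2. In both tiers $N_t$ is a martingale difference, and
$$\|W_t-\mathbb EW_t^*-N_t\|_{2p}\lesssim t^{-\gamma},\qquad\big\|\,\|N_t\|\Delta_t\big\|_2+\big\|\,\|N_t\|^2\Delta_t\big\|_p\lesssim t^{-\alpha/2}.$$
The second bound uses independence in Tier 1 and Hölder's inequality in Tier 2.

By (3), $Q_t-Q_{t-1}=\rho_tN_t+e_t$, where
$$e_t=\rho_t(W_t-\mathbb EW_t^*-N_t-Y_t)+\bar Q_t-\bar Q_{t-1}.$$
Lemma 3.1 gives $\|e_t\|_{2p}\lesssim\rho_tt^{-\gamma}+\rho_t^{3/2}+t^{-1}$.

The first-order Taylor remainder of $\psi$ over an increment of norm $a$ is $O(\min(a^2,a))$. If $a\le a_1+a_2$ with $a_1,a_2\ge0$, then $\min(a^2,a)\le4a_1^2+2a_2$. Hence
$$P_{t+1}^{-1}-P_t^{-1}=\rho_tD\psi(Q_{t-1})[N_t]+O\big(\rho_t^2\|N_t\|^2+\|e_t\|\big).$$
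Insert this into (7). Since $\rho_t\lesssim\eta_t$, the linear term produces a martingale of size $O_{L^2}(n^{(1-\alpha)/2})$. The rest has $L^p$ norm at most a constant times
$$\sum t^{\alpha/2}\big(t^{-\beta-\gamma}+t^{-3\alpha/2}+t^{-1}\big)\lesssim n^{1/2+\theta_1}+n^{1-\alpha}+n^{\alpha/2}.$$
This proves (8). ∎

### A.7. Proof of Theorem 3.5

**Step 1: the assumptions.** In each model $W_t\ge1/2$, so $P_t\le2$ and $\eta_tP_t\le1$. Also $|\xi_t|\le1$ whenever $|x_t|\le1$. Since
$$x_{t+1}=(1-\eta_tP_t)x_t-\eta_tP_t\xi_t,$$
induction gives $|x_t|\le1$. The inputs are therefore bounded and $P_t$ is bounded below. Proposition 2.1 gives $\|x_t\|_r\lesssim t^{-\alpha/2}$ for every finite $r$. We have $u_t=0$, and $\Sigma$ is continuous with $\Sigma(0)=1/4$.

In Models A and A$_0$,
$$W_t-1=\tfrac18h(x_t)+O(|x_t|).\tag{10}$$
Take $W_t^*=1$. The rates are then $\gamma=\nu=\alpha s/2$, and $P_t^*=K_t=1$. By (E4), $\|Y_t\|_r\lesssim t^{-\gamma}$.

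In Model B take $W_t^*=1+\tau_t'/4$. Then $b_t=0$ and $|W_t-W_t^*|\lesssim|h(x_t)|$, which gives the stated rates. Here $V_t'=0$, and Lemma 3.1 yields
$$\|Y_t\|_r+\|Y_t^*\|_r\lesssim\rho_t^{1/2},\qquad\|Y_t-Y_t^*\|_r\lesssim\rho_t^{1/2}t^{-\nu}.\tag{11}$$

In all three models $Q_{t-1}=1+Y_t$. In Models A and B, $P_t\to1$ and $\Sigma(x_t)\to1/4$ in every $L^r$.

**Step 2: empirical moments of the iterates.** Let $z_t=x_t/\sqrt{\eta_t}$, which is bounded in every $L^r$. Then
$$z_{t+1}=(1+O(1/t))\big(z_t-\eta_tP_tz_t-\sqrt{\eta_t}P_t\xi_t\big).$$
For each integer $k\ge1$, the binomial theorem gives
$$\frac{z_{t+1}^k-z_t^k}{\eta_t}=-kP_tz_t^k+\binom k2P_t^2\Sigma(x_t)z_t^{k-2}+d_t+O_{L^2}(t^{-\alpha/2}+t^{\alpha-1}).$$
Here $d_t$ is a martingale difference with $\|d_t\|_2\lesssim t^{\alpha/2}$, and the second term is absent for $k=1$. Summed over $t\le n$, the left side is $O_{L^2}(n^\alpha)$ by summation by parts. Also $\sum d_t=O_{L^2}(n^{(1+\alpha)/2})$. Therefore
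$$\frac1n\sum\Big(P_tz_t^k-\frac{k-1}2P_t^2\Sigma(x_t)z_t^{k-2}\Big)\to0\quad\text{in }L^2.\tag{12}$$

In Models A and B, induction on $k$ shows that $n^{-1}\sum z_t^k$ converges in probability to the $k$th moment of $\mathcal N(0,1/8)$. Every subsequence has a further subsequence along which all these limits hold almost surely. Along it, the method of moments shows that the empirical law of $z_1,\dots,z_n$ converges weakly to $\mathcal N(0,1/8)$, with bounded second moments. Hence
$$n^{-1}\sum|z_t|^{1+s}\to\mathbb E|\mathcal N(0,1/8)|^{1+s}$$
in probability. The convergence also holds in $L^1$, because the left side is bounded in $L^2$.

Now let $a_t$ be deterministic with $a_tt^{-\alpha(1+s)/2}\sim a\,t^{\theta-1/2}$ and $\theta\ge0$. Summation by parts gives
$$n^{-\theta-1/2}\sum a_t|x_t|^{1+s}\to\frac{a\mu}{\theta+1/2}\quad\text{in }L^1.\tag{13}$$

In Model A$_0$, (12) with $k=2$ gives $\liminf n^{-1}\sum\mathbb Ez_t^2>0$. Use $z^2\le L|z|+z^4/L^2$ with $L$ large to obtain
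$$\liminf_n n^{-1}\sum\mathbb E|z_t|>0.\tag{14}$$

From now on, $X_n\approx X_n'$ means $\|X_n-X_n'\|_1=o(n^{\theta+1/2})$. In part (ii) we set $\theta=\theta_1=0$.

**Step 3: Models A and A$_0$.** We have $Y_{t+1}-Y_t=\rho_t(W_t-1-Y_t)$ and $x_{t+1}-x_t=-\eta_tP_t(x_t+\xi_t)$. Expanding $Y_{t+1}x_{t+1}$ and using (10), we get
$$(\rho_t+\eta_tP_t)Y_tx_t=\frac{\rho_t}8|x_t|^{1+s}+(Y_tx_t-Y_{t+1}x_{t+1})-\eta_tP_tY_t\xi_t+O_{L^1}(\rho_t\eta_t).\tag{15}$$

*Suppose $\beta\le\alpha$.* This case concerns only Model A, so $\gamma>0$. We have $P_t-1=-Y_t/2+O(Y_t^2)$ and $\|Y_t^2x_t\|_1=o(t^{\theta-1/2})$. The martingale in (6) has $L^2$ norm $o(\sqrt n)$, because $\|Y_t\|_2\to0$. Thus $\sum g_t\approx\frac12\sum Y_tx_t$.

On the left of (15), replace $P_t$ by $1$, at a cost of $O(\eta_tY_t^2|x_t|)$. Multiply by $B_t=(\rho_t+\eta_t)^{-1}$ and sum. The difference term is negligible by (E2). The martingale is negligible because $\|Y_t\|_2\to0$. The final error sums to $O_{L^1}(n^{1-\alpha})$. Hence
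$$\sum g_t\approx\frac1{16}\sum\frac{\rho_t}{\rho_t+\eta_t}|x_t|^{1+s}.\tag{16}$$

*Suppose $\beta>\alpha$.* Taylor's formula for the square root gives
$$P_{t+1}^{-1}-P_t^{-1}=\tfrac12\rho_tP_t(W_t-1-Y_t)+O(\rho_t^2).$$
By (7) and (10), after discarding summands of size $O_{L^1}(\rho_t)$,
$$\sum g_t\approx\frac12\sum\frac{\rho_t}{\eta_t}P_t\Big(\frac18|x_t|^{1+s}-Y_tx_t\Big).$$
Multiplying (15) by $B_t=\rho_t/\eta_t^2$ gives
$$\frac{\rho_t}{\eta_t}P_tY_tx_t=\frac{\rho_t^2}{\eta_t^2}\Big(\frac18|x_t|^{1+s}-Y_tx_t\Big)+B_t(Y_tx_t-Y_{t+1}x_{t+1})-\frac{\rho_t}{\eta_t}P_tY_t\xi_t+O_{L^1}(\eta_t).$$
Since $\rho_t/\eta_t\to0$, the first term on the right has $L^1$ norm $o(t^{\theta-1/2})$, and the martingale sum has $L^2$ norm $o(\sqrt n)$. The difference term is negligible by (E2). Therefore
$$\sum g_t\approx\frac1{16}\sum\frac{\rho_t}{\eta_t}P_t|x_t|^{1+s}.\tag{17}$$

In Model A we may replace $P_t$ by $1$ in (17). Then (13), (16) and (17) give the stated limit $m$.

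In Model A$_0$ with $\beta=(1+\alpha)/2$, the summand in (17) is at least a positive constant times $t^{-1/2}|z_t|\ge n^{-1/2}|z_t|$. Since $\mathbb E\bar x_n=\mathbb ER_n$, (14) gives $\liminf\mathbb E\sqrt n\,\bar x_n>0$. By (8), $\sqrt n\,\bar x_n$ is bounded in $L^2$, hence uniformly integrable. Any limit law therefore has positive mean. This proves (ii).

**Step 4: Model B.** Here $\theta\ge0$ forces $\beta<\alpha$, so (6) applies. Its martingale has $L^2$ norm $o(\sqrt n)$ by (11). Put $G_t=Y_t^2-(Y_t^*)^2$. The identity $(1+y)^{-1}=1-y+y^2-y^3/(1+y)$ gives
$$P_t-P_t^*=-V_t''+G_t+O\big((Y_t^2+(Y_t^*)^2)\,|V_t''|\big).$$
By Lemma 3.2, $\sum K_tV_t''x_t\approx0$. By (11), the error term times $x_t$ is $O_{L^1}(\rho_t^{1/2}t^{\theta-1/2})$, and $\|G_tx_t\|_1\lesssim t^{\theta-1/2}$. Since $K_t\to1$, it follows that $\sum g_t\approx-\sum G_tx_t$.

Squaring the recursions
$$Y_{t+1}=(1-\rho_t)Y_t+\tfrac12\rho_t\sigma(x_t)\tau_t',\qquad Y_{t+1}^*=(1-\rho_t)Y_t^*+\tfrac14\rho_t\tau_t'$$
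gives
$$G_{t+1}=(1-\lambda_t)G_t+\frac{\rho_t^2}{32}h(x_t)+\rho_td_t,\qquad\lambda_t=\rho_t(2-\rho_t).$$
Here $d_t=(1-\rho_t)(Y_t\sigma(x_t)-Y_t^*/2)\tau_t'$ is a bounded martingale difference. Consequently
$$G_tx_t=\frac{\rho_t|x_t|^{1+s}}{32(2-\rho_t)}+\frac{G_tx_t-G_{t+1}x_{t+1}}{\lambda_t}+\frac{G_{t+1}(x_{t+1}-x_t)}{\lambda_t}+\frac{d_tx_t}{2-\rho_t}.$$
The second term sums to $O_{L^2}(n^{\alpha/2})$ by (E2). The third is $O_{L^1}(\eta_t)$, because $\|G_{t+1}\|_1\lesssim\rho_t$. The fourth sums to a martingale of size $O_{L^2}(n^{(1-\alpha)/2})$. Hence
$$\sum g_t\approx-\frac1{64}\sum\rho_t|x_t|^{1+s},$$
and (13) gives the stated $m$.

The remaining claims in (i) follow from $\bar x_n=\Xi_n+R_n$ and (9). ∎

### A.8. Proof of Corollary 3.6

Inputs with given rates also have all smaller admissible rates. We choose the model as follows.

- If $0<\gamma\le(1-\alpha)/2$, use Model A with $s=2\gamma/\alpha<1$. Then $\beta\le\beta^*$ is equivalent to $\theta_1\ge0$.
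- If $\gamma=0$ and $\beta<(1+\alpha)/2$, use Model A with $s>0$ small enough that its exponent $\theta_1$ is positive.
- If $\gamma=0$ and $\beta=(1+\alpha)/2$, use Model A$_0$.
- If $\gamma>(1-\alpha)/2$, then $0<\beta\le(1-\alpha)/2-\nu$. Use Model B with $s=2\nu/\alpha<1$, for which $\theta_2\ge0$.

In each case Theorem 3.5 rules out (2). ∎

### A.9. Proof of Corollary 4.1

The inputs and the noise are bounded. So $P_t$ is uniformly elliptic, and Proposition 2.1 gives $\|\Delta_t\|_r\lesssim t^{-\alpha/2}$ for all finite $r$.

(i) Each input has the form $W(x_t,\zeta_t)$. The map $g\mapsto gg^\top$ is Lipschitz on bounded sets, so in all three cases $\|W(x,\zeta)-W(x^*,\zeta)\|_2\lesssim\|x-x^*\|^s$. Take $\omega_t=W(x^*,\cdot)$. Conditioning on $\mathcal F_{t-1}$ and applying Jensen's inequality gives
$$\|b_t\|_2\le\|W_t-W_t^*\|_2\lesssim\|\Delta_t\|_2^s\lesssim t^{-\alpha s/2}.$$

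(ii) For SA-AdaGrad, the same reference gives $b_t=\Sigma(x_t)-S+\nabla F(x_t)\nabla F(x_t)^\top$. For SA-RMSProp, $b_t$ is the diagonal part of this matrix. In both cases $\|b_t\|\lesssim\|\Delta_t\|$. For SA-ONS take $\omega_t\equiv H$, which lies in $\mathcal Q$ by convexity and gives $b_t=0$. The rates are therefore $(\alpha/2,0)$ in $L^8$, and $\alpha/2>(1-\alpha)/2$.

Both parts now follow from Theorem 3.4. ∎

### A.10. Proofs of Theorems 5.1 and 5.2

Theorem 5.1 follows from (5), (9), Theorem 3.4 and Slutsky's lemma.

For Theorem 5.2, Lemma 3.1 gives $\|P_t-P_t^*\|_2\lesssim t^{-\gamma}$. Since $\gamma+\alpha/2>1/2$, the second sum on the right of (6) has $L^1$ norm $o(\sqrt n)$. So does the martingale $\sum K_t(P_t-P_t^*)\xi_t$. Thus, up to terms that vanish in $L^1$,
$$\sqrt nHR_n=-n^{-1/2}\sum(K_tP_t^*-I)\xi_t,\qquad\sqrt nH(\bar x_n-x^*)=-n^{-1/2}\sum K_tP_t^*\xi_t.$$
Because $\|K_tP_t^*-I\|_2\lesssim\rho_t^{1/2}$, the first expression tends to zero in $L^2$ when $\rho_t\to0$. With (5) and (9), this proves (i).

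For (ii), extend the data to an i.i.d. sequence indexed by $\mathbb Z$ and set
$$P_t^\circ=\varphi\Big(\sum_{j\ge1}\rho(1-\rho)^{j-1}\omega(\zeta_{t-j})\Big).$$
This sequence is bounded, stationary and ergodic. Also $\|P_t^*-P_t^\circ\|_2\to0$, so $K_t\to K$. The ergodic theorem and the convergence $\Sigma(x_t)\to S$ give
$$\frac1n\sum K_tP_t^*\Sigma(x_t)P_t^*K_t\to\mathbb E[KP^\circ SP^\circ K]\quad\text{in }L^1.$$
The limit equals $S+\Gamma$ because $\mathbb E[KP^\circ]=I$, and (E5) gives the stated law. Finally, $\operatorname{Tr}\Gamma$ is the mean squared Frobenius norm of $(KP^\circ-I)S^{1/2}$. When $S\succ0$, it vanishes only if $P^\circ=K^{-1}$ almost surely. ∎
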